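\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Kfix}{K_{\mathrm{fix}}}
\newcommand{\Ksamp}{K_{\mathrm{samp}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\textbf{How Many Clients Must Be Selected?\\ Tight Bounds for Gradient Bias in Federated Least Squares}}
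\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Client selection in federated learning (FL) can be analyzed by showing that the weighted gradient of the selected clients differs from the full gradient by at most a fraction $\beta$ of its norm. We determine how many clients this takes, up to absolute constants, in the worst case over least-squares clients with a given average feature covariance $A\succ0$. Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $A$, and let $N(A,\beta)$ count the pairs $(a,b)$ with $\lambda_a\ge\beta^2b\lambda_b$. For every $A$ and every $0<\beta\le1$, a fixed set needs $\Theta(N(A,\beta)+N(A^{-1},\beta))$ clients. A random set, with error measured in mean square, needs $\Theta(N(A,\beta))$. For example, with eigenvalues $1,\frac12,\dots,\frac1d$ and constant $\beta$, the answers are $\Theta(d^{3/2})$ and $\Theta(d\log d)$. With fewer than a constant fraction of $N(A,1)+N(A^{-1},1)$ clients, every fixed set can fail even to give a descent direction at some model. Since $O(d)$ clients always suffice for convergence, an analysis through gradient bias can demand up to order $d$ times more clients than training does.
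\end{abstract}

\section{Introduction}
\label{sec:intro}

In each round of FedAvg~\cite{fedavg}, the server selects some clients and waits for the slowest of them. A small set is cheaper and can avoid slow clients, but its gradient may represent the population poorly. Harshvardhan, Yu, Rosing and Mazumdar~\cite{source} turn this tradeoff into an objective. For a set $S$ with weighted loss $f_S$, they prove a bound
\begin{align}\label{eq:certificate}
\norm{\nabla f_S(w)-\nabla f(w)}^2\le B_S\norm{\nabla f(w)}^2+\Gamma_S\qquad\text{for all }w\in\R^d .
\end{align}
If $B_S<1$, their runtime bound is proportional to the largest delay in $S$ divided by $1-B_S$, and $\Gamma_S$ sets the final error. They treat random sets in the same way, with an expectation on the left of \eqref{eq:certificate}. For least squares, they compute $B_S$ from the \emph{feature heterogeneity} $B_{i,j}=\norm{(A_i-A_j)A^{-1}}$, where $A_i$ is the feature covariance of client $i$ and $A$ is the average covariance.

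Their bounded heterogeneity assumption makes every single client satisfy $B_S<1$. It fails as soon as one client has fewer datapoints than features. Without it, their formula for $B_S$ can require exponentially many clients in $d$ (Section~\ref{sec:motivation}). Better sets, better coefficients and a sharper analysis can all reduce this number. We ask how far: what is the smallest set for which \eqref{eq:certificate} is \emph{true} with $B_S=\beta^2$?

This is a sparsification problem for the non-symmetric error $\norm{(A_S-A)A^{-1}}$, where $A_S$ is the covariance of the weighted set. Spectral sparsification~\cite{bss} concerns the symmetric error $\norm{A^{-1/2}(A_S-A)A^{-1/2}}$, for which the spectrum of $A$ plays no role. In our problem the spectrum decides the answer. With eigenvalues $0<\lambda_1\le\dots\le\lambda_d$, define
\begin{align}\label{eq:count}
N(A,\beta)=\#\{(a,b)\in[d]^2:\lambda_a\ge\beta^2\,b\,\lambda_b\},\qquad N^\star(A,\beta)=N(A,\beta)+N(A^{-1},\beta).
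\end{align}

\subsection{Main Contributions}
All results are for least-squares clients, with no bound on their heterogeneity, and for $0<\beta\le1$.

\textbf{Algorithm Design} Given the clients' quadratic losses, \texttt{BandSparsify} selects $O(N^\star(A,\beta))$ clients that satisfy \eqref{eq:certificate} with $B_S=\beta^2$ and $\Gamma_S=0$ (Theorem~\ref{thm:fix_upper}). \texttt{BandSampling} achieves the same in expectation with $O(N(A,\beta))$ clients (Theorem~\ref{thm:samp_upper}). Both use nonnegative coefficients that sum to one. Both can also thin an existing set with $B_S<1$ without increasing its delay. The main tool is a partial coloring lemma in which different blocks of a matrix have different accuracies (Lemma~\ref{lem:coloring}).

\textbf{Matching Lower Bounds} For every $A$, both sizes are optimal up to absolute constants in the worst case over clients with average covariance $A$. This holds for any coefficients that sum to one and any $\Gamma_S$ (Theorems~\ref{thm:fix_lower} and~\ref{thm:samp_lower}). In the same worst case, $\Theta(N^\star(A,1))$ clients are necessary and sufficient for a fixed set to give a descent direction at every non-optimal model. These bounds concern bias and descent. Convergence alone needs only $O(d)$ clients (Remark~\ref{rem:convergence}).

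\textbf{Gaussian Features} Suppose that each of $m\ge d\ge 2$ clients draws one feature vector from the same nondegenerate centered Gaussian, and that $\beta\le1/\sqrt2$. With probability at least $1-2e^{-d}$, a fixed set needs $\Omega(\min\{m,N^\star(A,\beta)\}/\log^2m)$ clients (Theorem~\ref{thm:gaussian}). So identically distributed data is already close to the worst case.

\section{Related Works}
\label{sec:related}

\textbf{Gradient Approximation in FL} CRAIG~\cite{craig}, DivFL~\cite{divfl} and the first scheme of~\cite{source} replace each omitted gradient by a nearby selected one, and bound the error by the triangle inequality. Importance sampling of clients is studied in~\cite{chen}. Convergence under \eqref{eq:certificate} follows from the theory of biased gradients~\cite{biased}. These works analyze particular rules, and do not bound the number of clients that every rule needs.

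\textbf{Sparsifying Sums of Matrices} Symmetric error $\varepsilon$ is attainable with $O(d/\varepsilon^2)$ terms, for matrices of rank one~\cite{bss} or of any rank~\cite{silva}. Lower bounds of this order come from the complete graph~\cite{bss,st}. Basu et al.~\cite{basu} give instance-dependent bounds for the symmetric error. For our error, with $\kappa=\lambda_d/\lambda_1$, three upper bounds follow directly from the literature:
\begin{itemize}
\item $O(d\kappa/\beta^2)$, by taking $\varepsilon=\beta/\sqrt\kappa$ above;
\item $O((\tr A/\lambda_1+\lambda_d\tr A^{-1})/\beta^2)$ for rank-one clients, from the approximate matrix product of Cohen, Nelson and Woodruff~\cite{cnw}, which is the closest earlier result;
\item $O(d^2)$, from Carath\'eodory's theorem, as used for least squares in~\cite{maalouf}.
\end{itemize}
For eigenvalues $1,\frac12,\dots,\frac1d$ and constant $\beta$, all three are of order $d^2$, while the symmetric lower bound is of order $d$.

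\textbf{Discrepancy Methods} Reis and Rothvoss~\cite{rr} obtain spectral sparsifiers by repeated partial coloring. Lau, Wang and Zhou~\cite{lwz}, building on Pesenti and Vladu~\cite{pv}, find the colorings by a deterministic walk that allows linear constraints. We follow this plan, and use a weighted barrier in the spirit of~\cite{cnw}. Our sampling scheme is a form of balanced sampling~\cite{cube}, implemented by the rounding method of Bansal and Garg~\cite{bg,bansal}. Our worst-case instances exploit the missing edges of a sparse subgraph, as the bounds for the complete graph do. The new ingredients are the blockwise coloring bound, the choice of constraints from the spectrum, and instances tailored to that spectrum.

To our knowledge, no earlier work determines the required number of clients as a function of $A$.

\section{Motivation}
\label{sec:motivation}

Three examples show why the question needs its own answer.

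\begin{itemize}
\item \textit{Few datapoints.} If $A_i$ is singular, then $\frac1m\sum_jB_{i,j}\ge\norm{A_iA^{-1}-I}\ge1$. Assumption~3 of~\cite{source} asks for this average to be below $1/\sqrt2$. With the exact $B_{i,j}$, it therefore excludes the regression example of that paper, which has $100$ datapoints per client and $500$ features.

\item \textit{Distant clients.} Let $A$ be diagonal. For each $x\in\{\pm1\}^d$, create a client with covariance $A(I+\diag(x))$. Every two clients have $B_{i,j}=2$. The value $B_S=2(\frac1m\sum_j\min_{i\in S}B_{i,j})^2$ from \cite[Lemma~1]{source} is below $1$ only if $|S|>2^{d-1}$. Yet the clients $x$ and $-x$ reproduce $A$ exactly.

\item \textit{Unequal eigenvalues.} Let $A=\diag(1,\kappa)$ and $A_S=A^{1/2}\left(\begin{smallmatrix}1&\varepsilon\\\varepsilon&1\end{smallmatrix}\right)A^{1/2}$, with a shared minimizer. The symmetric error is $\varepsilon$, but $\norm{(A_S-A)A^{-1}}=\varepsilon\sqrt\kappa$. Once this exceeds $2$, the selected step points uphill at some model.
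\end{itemize}

\paragraph{Findings and Key Insights} Errors of different clients must be allowed to cancel, which the triangle inequality prevents. They must cancel most precisely in the entries that couple a large eigenvalue to a small one. Matching such an entry exactly costs about one extra client. Our schemes match the most sensitive entries exactly and approximate the others.

\section{Problem Setting}
\label{sec:setting}

A \emph{population} consists of $m$ clients with losses $f_i$ and delays $\tau_i$. The global loss is $f=\frac1m\sum_if_i$.

\begin{assumption}[Least Squares]\label{assump:ls}
Up to an additive constant, $f_i(w)=\frac12(w-w_i^\star)^\top A_i(w-w_i^\star)$ with $A_i\succeq0$. The average covariance $A=\frac1m\sum_iA_i\in\R^{d\times d}$ is positive definite.
\end{assumption}

This assumption is in force throughout. Let $w^\star$ minimize $f$, and let $g_i=\nabla f_i(w^\star)$.

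A \emph{selection} is a vector $\alpha\in\R^m_{\ge0}$ with $\sum_i\alpha_i=1$. Its \emph{size} is $|\supp\alpha|$, and its \emph{delay} is $\max_{i\in\supp\alpha}\tau_i$. Write $f_\alpha=\sum_i\alpha_if_i$ and $A_\alpha=\sum_i\alpha_iA_i$. As in the analysis of~\cite{source}, clients take one local step, so a round maps $w$ to $w-\eta\nabla f_\alpha(w)$.

\begin{definition}[Bias]\label{def:bias}
Let $R_\alpha=(A_\alpha-A)A^{-1}$. The bias of a selection is $\norm{R_\alpha}$. The bias of a random selection is $\max_{\norm y=1}(\E\norm{R_\alpha y}^2)^{1/2}$. Let $\Kfix(A,\beta)$ be the least $K$ such that every population with average covariance $A$ has a selection of size at most $K$ and bias at most $\beta$. Define $\Ksamp(A,\beta)$ likewise for random selections.
\end{definition}

Following~\cite{source}, the bias of a random selection includes its variance. If \eqref{eq:certificate} holds, or holds in expectation, then sending $w$ to infinity along rays shows that the squared bias is at most $B_S$. A lower bound on the bias therefore applies for every $\Gamma_S$.

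Let $M_i=A^{-1/2}A_iA^{-1/2}$, and write $M_v=\sum_iv_iM_i$ for $v\in\R^m$. The $M_i$ average to $I$. Since $\nabla f_i(w)=A_i(w-w^\star)+g_i$, any two selections with difference $v=\alpha-\alpha^0$ satisfy
\begin{align}\label{eq:difference}
\nabla f_\alpha(w)-\nabla f_{\alpha^0}(w)=A^{1/2}M_vA^{-1/2}\,\nabla f(w)+\sum_iv_ig_i .
\end{align}

\textit{Notation:} We work in an eigenbasis $e_1,\dots,e_d$ of $A$. For matrices, $\norm\cdot$ is the operator norm and $\norm\cdot_F$ is the Frobenius norm. Let $r_a$ be the number of $b\in[d]$ with $\lambda_a\ge\beta^2b\lambda_b$. These $b$ are exactly $1,\dots,r_a$. We have $r_a\ge1$ and $N(A,\beta)=\sum_ar_a\in[d,d^2]$.

\section{Optimal Client Selection Schemes}
\label{sec:schemes}

We give one scheme for fixed sets and one for random sets, each followed by its lower bound. Proofs are in the Appendix.

Both schemes group the eigenvalues into bands. Band $s$ contains the indices $a$ with $2^s\le\lambda_a/\lambda_1<2^{s+1}$. The letters $s,t$ range over nonempty bands. Let $d_s$ be the size of band $s$, let $\Pi_s$ project onto its coordinates, and let $\rho_{st}=2^{s-t}$. In \eqref{eq:difference}, the block $\Pi_sM_v\Pi_t$ is magnified by about $\sqrt{\rho_{st}}$. The blocks that we will match exactly are
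\begin{align*}
\cP_1=\Big\{(s,t):\rho_{st}\ge2\beta^2\sum_{t'\le t}d_{t'}\Big\},\qquad
\cP_2=\Big\{(s,t):\rho_{st}\ge2\beta^2\sum_{s'\ge s}d_{s'}\Big\}.
\end{align*}
The counts in \eqref{eq:count} bound both the number of entries in these blocks and the magnification of the remaining blocks.

\begin{lemma}[Block Counting]\label{lem:count}
For $0<\beta\le1$,
\begin{align*}
\sum_{(s,t)\in\cP_1}d_sd_t&\le N(A,\beta),&\sum_{(s,t)\notin\cP_1}d_s\rho_{st}&\le8\beta^2N(A,\beta),\\
\sum_{(s,t)\in\cP_2}d_sd_t&\le N(A^{-1},\beta),&\sum_{(s,t)\notin\cP_2}d_t\rho_{st}&\le8\beta^2N(A^{-1},\beta).
\end{align*}
\end{lemma}

For a set $\cP$ of blocks, the allowed changes of coefficients form the subspace
\begin{align*}
\cV_\cP=\Big\{v\in\R^m:\ \sum_iv_i=0,\quad\sum_iv_ig_i=0,\quad\Pi_sM_v\Pi_t=0\text{ for all }(s,t)\in\cP\Big\}.
\end{align*}
Let $\cF_\cP(Y)=\sum_{(s,t)\notin\cP}\sqrt{\rho_{st}}\,\Pi_sY\Pi_t$. Let $D$ be diagonal, with $D_{aa}^2=\lambda_a/(2^s\lambda_1)$ for $a$ in band $s$. Then $I\preceq D\preceq\sqrt2I$ and
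\begin{align}\label{eq:bands}
A^{1/2}M_vA^{-1/2}=D\,\cF_\cP(M_v)\,D^{-1}\qquad\text{for all }v\in\cV_\cP .
\end{align}
It remains to make the coefficients sparse while keeping $\cF_\cP(M_v)$ small.

\subsection{\texttt{BandSparsify}}
\label{sec:fixed}

\begin{algorithm}[t]
\caption{\texttt{BandSparsify}}\label{alg:fixed}
\begin{algorithmic}
\REQUIRE Initial selection $\alpha^0$, tolerance $\beta$
\STATE $\alpha\gets\alpha^0$, \ $\cP\gets\cP_1\cup\cP_2$, \ $C\gets$ a large absolute constant
\WHILE{$|\supp\alpha|>C\,N^\star(A,\beta)$}
\STATE $Y_i\gets\alpha_iM_i$ for $i\in\supp\alpha$, \ $V\gets\{x\in\R^{\supp\alpha}:(\alpha_ix_i)_i\in\cV_\cP\}$
\STATE Find $x\in V$ by Lemma~\ref{lem:coloring}, with $\cF=\cF_\cP$
\STATE Replace $x$ by $-x$ if it has more entries $+1$ than $-1$
\STATE $\alpha_i\gets\alpha_i(1+x_i)$ for $i\in\supp\alpha$
\ENDWHILE
\STATE Return $\alpha$
\end{algorithmic}
\end{algorithm}

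Algorithm~\ref{alg:fixed} removes at least a quarter of the remaining clients in each phase. The next lemma controls the error of a phase. Each block contributes only its own dimensions and its own magnification, and there is no loss in the number of bands.

\begin{lemma}[Blockwise Partial Coloring]\label{lem:coloring}
Let $k\ge8$, and let $Y_1,\dots,Y_k\succeq0$ satisfy $\sum_iY_i\preceq3I$. Let $V\subseteq\R^k$ be a subspace of codimension at most $k/8$. Let $\cF(Y)=\sum_{s,t}\xi_{st}\Pi_sY\Pi_t$ with real $\xi_{st}$, and let $T>0$ satisfy $\sum_{s,t}\xi_{st}^2(d_s+d_t)\le T$. Then there is $x\in V\cap[-1,1]^k$, with at least $k/2$ entries in $\{\pm1\}$, such that
\begin{align*}
\Big\lVert\cF\Big(\sum_ix_iY_i\Big)\Big\rVert\le420\sqrt{T/k}.
\end{align*}
\end{lemma}

The errors of the phases form a geometric series, which gives the following guarantee.

\begin{theorem}[Upper Bound for Fixed Sets]\label{thm:fix_upper}
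Let $0<\beta\le1$, and let $\alpha^0$ be a selection with $A_{\alpha^0}\preceq2A$. Algorithm~\ref{alg:fixed} returns a selection $\alpha$ of size $O(N^\star(A,\beta))$, with $\supp\alpha\subseteq\supp\alpha^0$, such that
\begin{align*}
\norm{\nabla f_\alpha(w)-\nabla f_{\alpha^0}(w)}\le\beta\norm{\nabla f(w)}\qquad\text{for all }w .
\end{align*}
For uniform $\alpha^0$, this is \eqref{eq:certificate} with $B_S=\beta^2$ and $\Gamma_S=0$.
\end{theorem}

\begin{remark}[Runtime]
Let $\alpha^0$ be a selection of fast clients with bias $\beta_0<1$. The symmetric matrix $M_{\alpha^0}-I$ is similar to $R_{\alpha^0}$, so $A_{\alpha^0}\preceq2A$. With $\beta=(1-\beta_0)/2$, the output has no larger delay, the same gradient at $w^\star$, and bias at most $(1+\beta_0)/2$. The runtime objective $\mathrm{delay}/(1-\mathrm{bias}^2)$ therefore at most doubles.
\end{remark}

No rule can use fewer clients, beyond a constant factor.

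\begin{theorem}[Lower Bound for Fixed Sets]\label{thm:fix_lower}
For every $A\succ0$ and $0<\beta\le1$, there is a population of $m\ge N^\star(A,\beta)/4096$ clients, with average covariance $A$ and a shared minimizer, that has the following properties.
\begin{enumerate}
\item[(a)] Every selection of size less than $m/2$ has bias greater than $\beta$.
\item[(b)] If $\beta=1$, then for every selection $\alpha$ of size less than $m/2$ there is $w\ne w^\star$ with $f(w-\eta\nabla f_\alpha(w))\ge f(w)$ for all $\eta\ge0$.
\end{enumerate}
Both statements also hold for signed coefficients that sum to one. In particular, $\Kfix(A,\beta)=\Theta(N^\star(A,\beta))$.
\end{theorem}

On this population, a set with bias at most $\beta$ must wait for at least half of all clients, however the delays are assigned.

Part (b) is also tight. Relative gradient error $1/2$ gives a descent direction at every $w\ne w^\star$. Raising $\beta$ from $1/2$ to $1$ leaves each $r_a$ at least $\max\{1,\lfloor r_a/4\rfloor\}$, so $N^\star(A,1/2)\le8N^\star(A,1)$.

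\begin{remark}[Convergence Needs Fewer Clients]\label{rem:convergence}
Apply Theorem~\ref{thm:fix_upper} in the variables $A^{1/2}w$, where the average covariance is $I$ and $N^\star(I,1/2)\le8d$. This recovers an ordinary spectral sparsifier with linear constraints: $O(d)$ clients with $\frac12A\preceq A_\alpha\preceq\frac32A$ and $\nabla f_\alpha(w^\star)=0$. FedAvg on them is gradient descent on a quadratic with minimizer $w^\star$ and condition number at most $3\kappa$. It reaches relative error $\epsilon$ in $O(\kappa\log(1/\epsilon))$ rounds, although $f$ need not decrease in every round. An analysis based on \eqref{eq:certificate} with $B_S<1$ needs $\Omega(N^\star(A,1))$ clients in the worst case, which can be $\Omega(d^2)$.
\end{remark}

\subsection{\texttt{BandSampling}}
\label{sec:sampling}

\begin{algorithm}[t]
\caption{\texttt{BandSampling}}\label{alg:sampling}
\begin{algorithmic}
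\REQUIRE Initial selection $\alpha^0$, tolerance $\beta$
\STATE $W_1\gets\sum_{(s,t)\notin\cP_1}\rho_{st}\Pi_s$
\STATE $p_i\gets\min\{1,\ 8\beta^{-2}\alpha_i^0\tr(W_1M_i)+1/m\}$ for $i\in[m]$
\STATE $V\gets\{x\in\R^m:\sum_ix_i=0,\ (\alpha_i^0x_i/p_i)_i\in\cV_{\cP_1}\}$
\STATE Draw $z\in p+V$ by Lemma~\ref{lem:rounding}
\STATE Return $\alpha$, where $\alpha_i=\alpha_i^0z_i/p_i$
\end{algorithmic}
\end{algorithm}

A set drawn afresh in each round only has to be accurate at the current model. For this, it is enough to match the blocks in $\cP_1$. Algorithm~\ref{alg:sampling} uses the following second-moment form of the rounding in~\cite{bansal}.

\begin{lemma}[Balanced Rounding]\label{lem:rounding}
Let $p\in[0,1]^m$, and let $V\subseteq\R^m$ be a subspace of codimension at most $q$. There is a random $z\in[0,1]^m\cap(p+V)$, with at most $2q$ entries outside $\{0,1\}$, such that $\E z=p$ and $\Cov(z)\preceq2\diag(p_i(1-p_i))$.
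\end{lemma}

\begin{theorem}[Upper Bound for Sampling]\label{thm:samp_upper}
Let $0<\beta\le1$, and let $\alpha^0$ be a selection with $A_{\alpha^0}\preceq2A$. Algorithm~\ref{alg:sampling} returns a random selection $\alpha$ of size at most $137N(A,\beta)$, with $\supp\alpha\subseteq\supp\alpha^0$ and $\E\alpha=\alpha^0$, such that
\begin{align*}
\E\norm{\nabla f_\alpha(w)-\nabla f_{\alpha^0}(w)}^2\le\beta^2\norm{\nabla f(w)}^2\qquad\text{for all }w .
\end{align*}
\end{theorem}

\begin{theorem}[Lower Bound for Sampling]\label{thm:samp_lower}
For every $A\succ0$ and $0<\beta\le1$, there is a population of $m\ge N(A,\beta)/2048$ clients, with average covariance $A$ and a shared minimizer, on which every random selection of bias at most $\beta$ has expected size at least $m/2$. This also holds for signed coefficients that sum to one. In particular, $\Ksamp(A,\beta)=\Theta(N(A,\beta))$.
\end{theorem}

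The sampling scheme of~\cite{source} draws its clients independently. Independent draws cannot match Theorem~\ref{thm:samp_upper}, because their number is not bounded by any function of $d$ and $\beta$.

\begin{proposition}[Independent Draws]\label{prop:iid}
For every $A\succ0$, there is a population with average covariance $A$ on which the following holds. Draw $K$ clients independently from any distribution $p$, and give each draw of client $i$ the coefficient $c_i/K$, where $\sum_ip_ic_i=1$. Then bias at most $\beta$ requires $K\ge(\tr A/\lambda_1-1)/\beta^2$.
\end{proposition}

This covers both equal coefficients and unbiased importance sampling.

\subsection{Computational Efficiency}

In exact real arithmetic, both schemes take polynomially many steps in $m$ and $d$. A phase of Algorithm~\ref{alg:fixed} with $k$ clients takes $O(dk^2)$ steps, each consisting of linear algebra and a one-dimensional convex minimization. Algorithm~\ref{alg:sampling} solves at most $m$ semidefinite programs. We have not optimized the constants, and the one in Theorem~\ref{thm:fix_upper} is large.

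Like the schemes of~\cite{source}, ours read the covariances $A_i$. The vectors $g_i$ are used only to remove the additive term in \eqref{eq:difference}, and they vanish if the clients share a minimizer. If they are unknown, their constraints can be dropped. The bounds on size and bias then remain valid, but $\Gamma_S$ is no longer controlled.

\section{Interpreting the Bounds via the Feature Spectrum}
\label{sec:interpretation}

Table~\ref{tab:spectra} evaluates the bounds for several spectra. The condition number alone is a poor guide: a single huge eigenvalue leaves the answer at $\Theta(d)$, while any power-law decay makes fixed sets superlinear in $d$. The next proposition gives the extreme cases.

\begin{table}[t]
\centering\small
\begin{tabular}{lcccc}
\toprule
Eigenvalues of $A$ & Earlier bound & $\Kfix$ & $\Ksamp$ & Independent draws\\
\midrule
All equal & $d$ & $d$ & $d$ & $d$\\
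$j^{-\gamma}$, \ $0<\gamma<1$ & $d^{1+\gamma}$ & $d^{2-1/(1+\gamma)}$ & $d$ & $d$\\
$j^{-1}$ & $d^2$ & $d^{3/2}$ & $d\log d$ & $d\log d$\\
$j^{-\gamma}$, \ $\gamma>1$ & $d^2$ & $d^{2-1/(1+\gamma)}$ & $d^{2-1/\gamma}$ & $d^\gamma$\\
One equal to $\kappa\ge d$, the rest $1$ & $d^2$ & $d$ & $d$ & $\kappa$\\
$\lfloor\sqrt d\rfloor$ equal to $\sqrt d$, the rest $1$ & $d^{3/2}$ & $d^{3/2}$ & $d$ & $d$\\
\bottomrule
\end{tabular}
\caption{Worst-case number of clients for $\beta=1/2$, up to constants that may depend on $\gamma$. The earlier bound is the best of the three upper bounds for fixed sets listed in Section~\ref{sec:related}. The last column is the lower bound of Proposition~\ref{prop:iid}.}
\label{tab:spectra}
\end{table}

\begin{proposition}[Extreme Spectra]\label{prop:extreme}
Let $0<\beta\le1$. For $d\ge2$, the maxima of $\Kfix$ and $\Ksamp$ over matrices with condition number at most $\kappa$ are both $\Theta(\min\{d^2,d\kappa/\beta^2\})$. For every $A$, we have $\Kfix(A,\beta)=O(\sqrt d\,\Ksamp(A,\beta))$.
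\end{proposition}

The last row of Table~\ref{tab:spectra} shows that the factor $\sqrt d$ is attained.

The population in Theorem~\ref{thm:fix_lower} is built from the spectrum. Random features come within logarithmic factors of it without any design.

\begin{theorem}[Gaussian Features]\label{thm:gaussian}
There is an absolute constant $c>0$ such that the following holds. Let $m\ge d\ge2$ and $0<\beta\le1/\sqrt2$. Let $A_i=x_ix_i^\top$, where $x_1,\dots,x_m$ are independent $\mathcal N(0,\Sigma)$ vectors and $\Sigma\succ0$. With probability at least $1-2e^{-d}$, every selection of bias at most $\beta$ has size at least $c\min\{m,N^\star(A,\beta)\}/\ln^2m$, where $A$ is the empirical covariance.
\end{theorem}

If each client holds $n$ such datapoints, the theorem applies to the $nm$ datapoints. It then bounds from below the total amount of data held by the selected clients.

\section{Conclusion}

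For least squares, a count of eigenvalue pairs determines the worst-case number of clients needed for a given relative gradient error, both for fixed and for random sets. This marks the limit of any refinement of the bias bounds in~\cite{source} when heterogeneity is unrestricted. Guarantees for smaller sets must use another argument, such as the symmetric one in Remark~\ref{rem:convergence}. We leave open the joint dependence on the spectrum and on a bound for the $B_{i,j}$, as well as the extension to non-quadratic losses.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:count}}

If $a$ lies in a band $\ge s$ and $b$ lies in a band $\le t$, then
\begin{align}\label{eq:ratio}
\lambda_a/\lambda_b\ge\rho_{st}/2 .
\end{align}
Let $(s,t)\in\cP_1$, with $a$ in band $s$ and $b$ in band $t$. Since $b\le\sum_{t'\le t}d_{t'}$, we get $\lambda_a/\lambda_b\ge\beta^2b$. So $N(A,\beta)$ counts $(a,b)$, which proves the first inequality.

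For the second, fix $s$ and an index $a$ in band $s$. Let $t$ be the smallest band with $(s,t)\notin\cP_1$. If there is none, $s$ contributes nothing. Every positive integer $b\le\rho_{st}/(2\beta^2)$ is less than $\sum_{t'\le t}d_{t'}$, so it lies in a band $\le t$. By \eqref{eq:ratio}, it satisfies $\lambda_a\ge\beta^2b\lambda_b$. Hence $\rho_{st}/(2\beta^2)\le r_a+1\le2r_a$. Summing a geometric series,
\begin{align*}
\sum_{t':(s,t')\notin\cP_1}\rho_{st'}\le2\rho_{st}\le8\beta^2r_a .
\end{align*}
Now sum over $a$.

For the other two inequalities, write $N(A^{-1},\beta)=\sum_br_b'$, where
\begin{align}\label{eq:inverse}
r_b'=\#\{k\in[d]:\lambda_{d+1-k}\ge\beta^2k\lambda_b\}\ge1 .
\end{align}
An index $d+1-k$ in band $s$ has $k\le\sum_{s'\ge s}d_{s'}$. So \eqref{eq:ratio} shows that every entry of a block in $\cP_2$ is counted. Next fix $b$ in band $t$, and let $s$ be the largest band with $(s,t)\notin\cP_2$, if there is one. For each positive integer $k\le\rho_{st}/(2\beta^2)$, the index $d+1-k$ lies in a band $\ge s$, so $r_b'$ counts $k$. As before, $\sum_{s':(s',t)\notin\cP_2}\rho_{s't}\le2\rho_{st}\le8\beta^2r_b'$. Sum over $b$. \qed

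\subsection{Proof of Lemma~\ref{lem:coloring}}

\paragraph{Factorization.}
Let $J_1,J_2:\R^d\to\R^{2d}$ be the inclusions into the first and last $d$ coordinates. Define the symmetric matrices
\begin{align*}
X_i=J_1\cF(Y_i)J_2^\top+J_2\cF(Y_i)^\top J_1^\top,\qquad X(x)=\sum_ix_iX_i .
\end{align*}
Then $\lambda_{\max}(X(x))=\norm{X(x)}=\norm{\cF(\sum_ix_iY_i)}$.

Let $P_s=\sum_t\xi_{st}\Pi_t$ and $Q_t=\sum_s\xi_{st}\Pi_s$. For symmetric $Y$, we have $\cF(Y)=\sum_s\Pi_sYP_s$ and $\cF(Y)^\top=\sum_t\Pi_tYQ_t$. Therefore $X_i=\sum_\ell U_\ell Y_iV_\ell^\top$, where $(U_\ell,V_\ell)$ runs over the pairs $(J_1\Pi_s,J_2P_s)$ and $(J_2\Pi_t,J_1Q_t)$. With $W_0=\sum_\ell V_\ell V_\ell^\top$, these satisfy
\begin{align*}
\sum_\ell U_\ell U_\ell^\top=I,\qquad\tr W_0=\sum_{s,t}\xi_{st}^2(d_s+d_t)\le T .
\end{align*}
For any $H,G\succeq0$, the triangle inequality, Cauchy--Schwarz and $\sum_iY_i\preceq3I$ give
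\begin{align}
\sum_i\norm{H^{1/2}X_iG^{1/2}}_F&\le\sum_{i,\ell}\norm{H^{1/2}U_\ell Y_i^{1/2}}_F\,\norm{Y_i^{1/2}V_\ell^\top G^{1/2}}_F\nonumber\\
&\le\Big(\sum_{i,\ell}\tr(HU_\ell Y_iU_\ell^\top)\Big)^{1/2}\Big(\sum_{i,\ell}\tr(GV_\ell Y_iV_\ell^\top)\Big)^{1/2}\nonumber\\
&\le3\sqrt{\tr H\,\tr(GW_0)}.\label{eq:key}
\end{align}
Taking $H$ and $G$ to be projectors of rank one shows that $\norm{X(y)}\le3\sqrt T$ whenever $\norm y_\infty\le1$.

\paragraph{Potential.}
Put $\omega=\sqrt{2T/k}$ and $W=\frac1k(W_0+\frac T{2d}I)$. Then $\tr W\le\omega^2$ and $W\succeq\frac{\omega^2}{4d}I$. Define
\begin{align*}
\Phi(x)=\min_{u>\lambda_{\max}(X(x))}\Big\{u+\tr\big(W(uI-X(x))^{-1}\big)\Big\}.
\end{align*}
The minimum is attained because $W\succ0$. We have $\norm{X(x)}\le\Phi(x)$, and the choice $u=\omega$ gives $\Phi(0)\le2\omega$.

At the minimizing $u$, let $G=(uI-X(x))^{-1}$ and $H=GWG$. The derivative in $u$ vanishes, so $\tr H=1$. It follows that
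\begin{align}\label{eq:resolvent}
\norm G\le\frac{2\sqrt d}{\omega},\qquad\tr(GW_0)\le k\tr(GW)\le k\sqrt{\tr H\,\tr W}\le k\omega .
\end{align}

\paragraph{Direction.}
Start at $x=0$. Suppose that more than $k/2$ entries of $x$ lie in $(-1,1)$. Let $V'$ consist of the vectors in $V$ that are supported on these entries and orthogonal to $x$. Then $\dim V'\ge k/2-k/8-1\ge k/4$.

Consider the linear map $y\mapsto H^{1/2}X(y)G^{1/2}$, with the Frobenius norm on its range. It is the sum of the rank-one maps $y\mapsto y_iH^{1/2}X_iG^{1/2}$. By \eqref{eq:key} and \eqref{eq:resolvent}, its singular values sum to at most $3\sqrt{k\omega}$. The same holds for its restriction to $V'$. So there is a unit vector $y\in V'$ with
\begin{align*}
\tr\big(HX(y)GX(y)\big)=\norm{H^{1/2}X(y)G^{1/2}}_F^2\le\Big(\frac{3\sqrt{k\omega}}{k/4}\Big)^2=\frac{144\,\omega}k .
\end{align*}
Choose its sign so that $\tr(HX(y))\le0$.

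\paragraph{Step.}
Move to $x+\delta y$, where $\delta$ is the largest number that is at most $1/(9\sqrt{dk})$ and keeps the point in $[-1,1]^k$. The matrix $Z=\delta G^{1/2}X(y)G^{1/2}$ has norm at most $\delta\cdot(2\sqrt d/\omega)\cdot3\sqrt T=\delta\sqrt{18dk}\le1/2$. Hence $u$ remains feasible, and $(I-Z)^{-1}\preceq I+Z+2Z^2$. The new resolvent is $G^{1/2}(I-Z)^{-1}G^{1/2}$, so
\begin{align*}
\Phi(x+\delta y)\le\Phi(x)+\delta\tr(HX(y))+2\delta^2\tr\big(HX(y)GX(y)\big)\le\Phi(x)+\frac{288\,\omega}k\,\delta^2 .
\end{align*}
Since $y\perp x$, the step increases $\norm x^2$ by $\delta^2$. The squared step lengths therefore sum to at most $k$. Each step either has full length or fixes a new entry at $\pm1$, so the walk stops within $81dk^2+k$ steps. At that point at least $k/2$ entries are $\pm1$, and $\norm{X(x)}\le290\,\omega\le420\sqrt{T/k}$. \qed

\subsection{Proof of Theorem~\ref{thm:fix_upper}}

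Write $N^\star=N^\star(A,\beta)\ge2d$, and take $C=12600^2$. By Lemma~\ref{lem:count}, $\cV_\cP$ has codimension at most $N^\star+d+1\le2N^\star$, and $\cF_\cP$ meets the condition of Lemma~\ref{lem:coloring} with $T=8\beta^2N^\star$.

We show by induction that, after each phase, $\alpha$ is a selection and $v=\alpha-\alpha^0$ satisfies
\begin{align}\label{eq:invariant}
v\in\cV_\cP,\qquad\norm{A^{1/2}M_vA^{-1/2}}\le\beta .
\end{align}
This holds at the start. Suppose that it holds before phase $J$. The symmetric matrix $M_v$ is similar to $A^{1/2}M_vA^{-1/2}$, so $\norm{M_v}\le1$ and $\sum_iY_i=M_{\alpha^0}+M_v\preceq3I$. The current size exceeds $16N^\star$, so Lemma~\ref{lem:coloring} applies. The update keeps $\alpha$ nonnegative, keeps $v$ in $\cV_\cP$, and removes at least a quarter of the support.

Let $k_j$ be the size before phase $j$. Then $k_j\ge(4/3)^{J-j}CN^\star$ for $j\le J$. By \eqref{eq:bands}, after phase $J$,
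\begin{align*}
\norm{A^{1/2}M_vA^{-1/2}}\le\sqrt2\sum_{j\le J}420\sqrt{T/k_j}\le\frac{1680\,\beta}{\sqrt C}\sum_{j\ge0}(3/4)^{j/2}\le\frac{12600\,\beta}{\sqrt C}=\beta .
\end{align*}
This proves \eqref{eq:invariant}. The theorem follows from \eqref{eq:difference}, because $\sum_iv_ig_i=0$. \qed

\subsection{Proofs of Theorems~\ref{thm:fix_lower} and~\ref{thm:samp_lower}}

We specify matrices $M_i\succeq0$ with average $I$, and set $A_i=A^{1/2}M_iA^{1/2}$ and $w_i^\star=0$. Then $R_\alpha=A^{1/2}(M_\alpha-I)A^{-1/2}$. The only property of $\alpha$ that we use is $\sum_i\alpha_i=1$. Let $K$ denote its size, and define
\begin{align*}
Z=A^{1/2}M_\alpha A^{-1/2}+A^{-1/2}M_\alpha A^{1/2}.
\end{align*}
For $y=Aw$, we have $y^\top Zy=2\ip{\nabla f_\alpha(w)}{\nabla f(w)}$. If $Z$ is not positive definite, this inner product is nonpositive at some $w\ne0$. Convexity of $f$ then gives the conclusion of Theorem~\ref{thm:fix_lower}(b).

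Write $N=N(A,\beta)$. We construct a population with $m\ge N/2048$ such that
\begin{enumerate}
\item[(i)] every random $\alpha$ of bias at most $\beta$ has $\E K\ge m/2$;
\item[(ii)] if $\beta=1$ and $Z\succ0$, then $K\ge m/2$.
\end{enumerate}

\paragraph{Case I: $N\le1024d$.}
Take $m=d$ and $M_a=d\,e_ae_a^\top$. Then $\norm{R_\alpha}_F^2=\sum_a(d\alpha_a-1)^2\ge d^2/K-d$. Bias at most $1$ implies $\E\norm{R_\alpha}_F^2\le d$, and Jensen's inequality gives $\E K\ge d/2$. Also $Z=2d\diag(\alpha)$, so $Z\succ0$ forces $K=d$.

\paragraph{Case II: $N>1024d$.}
There are at least $N/256-2d\ge N/512$ pairs $(a,b)$ with $a\ne b$ and $b\le r_a/256$. Split $[d]$ at random into two sets $\mathcal I$ and $\mathcal J$. Each pair lands in $\mathcal I\times\mathcal J$ with probability $1/4$. Fix a split for which the set $\Omega$ of such pairs has size $m\ge N/2048$.

View $\Omega$ as a bipartite graph. Every $a\in\mathcal I$ has $\deg a\le r_a/256$, so
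\begin{align}\label{eq:edge}
\frac{\lambda_a}{\lambda_b}\ge\frac{\lambda_a}{\lambda_{r_a}}\ge\beta^2r_a\ge256\beta^2\deg a\qquad\text{for }(a,b)\in\Omega .
\end{align}
Create one client for each edge $i=(a,b)$, with
\begin{align*}
x_i=\frac{e_a}{\sqrt{\deg a}}+\frac{e_b}{\sqrt{\deg b}},\qquad M_i=I+\frac14\Big(m\,x_ix_i^\top-\sum_{j\in\Omega}x_jx_j^\top\Big).
\end{align*}
The $M_i$ average to $I$. The inequality $(u+v)^2\le2u^2+2v^2$ gives $\sum_jx_jx_j^\top\preceq2I$, so $M_i\succeq\frac12I$.

For an edge $i=(a,b)$, we have $(M_\alpha)_{ab}=(m\alpha_i-1)/(4\sqrt{\deg a\deg b})$. By \eqref{eq:edge}, each of the $m-K$ unselected edges satisfies
\begin{align}\label{eq:missing}
Z_{ab}^2\ge(R_\alpha)_{ab}^2=\frac{\lambda_a/\lambda_b}{16\deg a\deg b}\ge\frac{16\beta^2}{\deg b}.
\end{align}
Therefore $\sum_{b\in\mathcal J}\deg b\,\norm{R_\alpha e_b}^2\ge16\beta^2(m-K)$. If the bias is at most $\beta$, the left side has expectation at most $\beta^2m$. So $\E K\ge15m/16$, which proves (i).

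For (ii), every client satisfies $\sum_{a\in\mathcal I}\deg a\,(M_i)_{aa}=m$, and likewise for $\mathcal J$. Hence
\begin{align*}
\sum_{a\in\mathcal I}\deg a\,Z_{aa}=\sum_{b\in\mathcal J}\deg b\,Z_{bb}=2m .
\end{align*}
The principal submatrix of $Z$ on $\mathcal I$ is diagonal. If $Z\succ0$, its Schur complement gives $Z_{bb}\ge\sum_{a\in\mathcal I}Z_{ab}^2/Z_{aa}$ for $b\in\mathcal J$. Multiply by $\deg b$ and sum. By \eqref{eq:missing} with $\beta=1$ and Cauchy--Schwarz,
\begin{align*}
2m\ge\sum_{(a,b)\text{ unselected}}\frac{16}{Z_{aa}}\ge\frac{16(m-K)^2}{\sum_{(a,b)\in\Omega}Z_{aa}}=\frac{16(m-K)^2}{2m}.
\end{align*}
Thus $K\ge m/2$.

\paragraph{Conclusion.}
Property (i) is Theorem~\ref{thm:samp_lower}. Now keep the $M_i$ and $\alpha$ fixed, and replace $A$ by $A^{-1}$. This transposes $R_\alpha$ and leaves $Z$ unchanged, so it preserves the bias of every deterministic selection. We may therefore build the $M_i$ from whichever of $A$ and $A^{-1}$ has the larger count. That count is at least $N^\star(A,\beta)/2$, and (i) and (ii) give Theorem~\ref{thm:fix_lower}. The statements about $\Kfix$ and $\Ksamp$ follow on combining these bounds with Theorems~\ref{thm:fix_upper} and~\ref{thm:samp_upper}. \qed

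\subsection{Proof of Lemma~\ref{lem:rounding}}

We use the following result of~\cite{bg}, in the form given by \cite[Theorem~2.5]{bansal} with $\eta=2$. If a subspace of $\R^k$ has codimension less than $k/2$, then it contains the range of a nonzero matrix $U\succeq0$ with $U\preceq2\diag(U)$.

Start at $z=p$. While more than $2q$ entries are fractional, apply this result to the vectors of $V$ supported on those entries. Write $U=\sum_\ell v_\ell v_\ell^\top$ with nonzero $v_\ell$ in its range. Let $a_\ell,b_\ell>0$ be the largest numbers for which $z+a_\ell v_\ell$ and $z-b_\ell v_\ell$ lie in $[0,1]^m$. Choose $\ell$ with probability proportional to $1/(a_\ell b_\ell)$. Move to the first point with probability $b_\ell/(a_\ell+b_\ell)$, and to the second otherwise.

Given $\ell$, the step has mean zero and second moment $a_\ell b_\ell v_\ell v_\ell^\top$. Its covariance is therefore a positive multiple of $U$. Each step makes another entry integral, so there are at most $m$ steps. Covariances of martingale increments add, which gives $\Cov(z)\preceq2\diag(\Cov(z))$ at the end. Finally, a variable in $[0,1]$ with mean $p_i$ has variance at most $p_i(1-p_i)$. \qed

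\subsection{Proof of Theorem~\ref{thm:samp_upper}}

Write $N=N(A,\beta)$, $\cF=\cF_{\cP_1}$ and $Y_i=\alpha_i^0M_i$, so that $\sum_iY_i\preceq2I$. By construction, $v=\alpha-\alpha^0$ lies in $\cV_{\cP_1}$. Hence $\alpha$ is a selection supported in $\supp\alpha^0$, with mean $\alpha^0$.

\paragraph{Size.}
Lemma~\ref{lem:count} gives $\tr W_1\le8\beta^2N$, so $\sum_iz_i=\sum_ip_i\le128N+1$. This bounds the number of entries equal to $1$. The codimension of $V$ is at most $N+d+2\le4N$, so at most $8N$ entries are fractional. The size is at most $137N$.

\paragraph{Error.}
Let $Q_t=\sum_{s:(s,t)\notin\cP_1}\sqrt{\rho_{st}}\,\Pi_s$. Then $\cF(Y)=\sum_tQ_tY\Pi_t$ and $\sum_tQ_t^2=W_1$. For $y\in\R^d$, Cauchy--Schwarz gives
\begin{align*}
\norm{\cF(Y_i)y}^2\le\Big(\sum_t\norm{Q_tY_i^{1/2}}_F\norm{Y_i^{1/2}\Pi_ty}\Big)^2\le\tr(W_1Y_i)\sum_ty^\top\Pi_tY_i\Pi_ty .
\end{align*}
The choice of $p_i$ ensures that $\frac{1-p_i}{p_i}\tr(W_1Y_i)\le\beta^2/8$. Since $M_v=\sum_i(z_i/p_i-1)Y_i$, the covariance bound of Lemma~\ref{lem:rounding} yields
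\begin{align*}
\E\norm{\cF(M_v)y}^2\le2\sum_i\frac{1-p_i}{p_i}\norm{\cF(Y_i)y}^2\le\frac{\beta^2}4\sum_t2\norm{\Pi_ty}^2=\frac{\beta^2}2\norm y^2 .
\end{align*}
Take $y=D^{-1}\nabla f(w)$ and apply \eqref{eq:difference} and \eqref{eq:bands}. \qed

\subsection{Proof of Proposition~\ref{prop:iid}}

Create a client for each $x\in\{\pm1\}^d$, with covariance $A^{1/2}xx^\top A^{1/2}$. These average to $A$. The vector $R_\alpha e_1$ is the average of $K$ independent copies of $\zeta=c_xx_1A^{1/2}x/\sqrt{\lambda_1}-e_1$, where $x\sim p$. Therefore
\begin{align*}
\E\norm{R_\alpha e_1}^2=\frac1K\E\norm\zeta^2+\Big(1-\frac1K\Big)\norm{\E\zeta}^2\ge\frac{\E c_x^2}K\sum_{a\ge2}\frac{\lambda_a}{\lambda_1}.
\end{align*}
The claim follows from $\E c_x^2\ge(\E c_x)^2=1$. \qed

\subsection{Proof of Proposition~\ref{prop:extreme} and Table~\ref{tab:spectra}}

If the condition number is at most $\kappa$, then $r_a\le\min\{d,\kappa/\beta^2\}$ for both $A$ and $A^{-1}$. Conversely, let $\lfloor d/2\rfloor$ eigenvalues equal $1$ and let the others equal $\kappa$. Each of the latter has $r_a\ge\min\{\lfloor d/2\rfloor,\lfloor\kappa/\beta^2\rfloor\}$. This proves the first statement.

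For the second, write $N=N(A,\beta)$, and take a pair $(b,k)$ counted in \eqref{eq:inverse}. If $k\ge b$, then $N$ counts $(d+1-k,b)$. If $k<b$, then $\lambda_{d+1-k}\ge\beta^2k\lambda_k$. In that case the $k$ largest eigenvalues all have $r_a\ge k$, so $k^2\le N$. Hence $N(A^{-1},\beta)\le N+d\sqrt N\le(1+\sqrt d)N$.

For the table, let $\beta=1/2$. The eigenvalue $j^{-\gamma}$ of $A$ contributes $\Theta(\min\{d,(d/j)^\gamma\})$ to $N(A,\beta)$. The eigenvalue $j^\gamma$ of $A^{-1}$ contributes $\Theta(j^{\gamma/(1+\gamma)})$ to $N(A^{-1},\beta)$. Summing over $j$ gives the power-law rows. If $1\le k\le d/2$ eigenvalues equal $\kappa\ge1$ and the rest equal $1$, then $N(A,\beta)=\Theta(d+k\min\{d,\kappa\})$ and $N(A^{-1},\beta)=\Theta(d\min\{k,\kappa\})$. This gives the other rows. \qed

\subsection{Proof of Theorem~\ref{thm:gaussian}}

Let $X\in\R^{m\times d}$ have rows $x_i^\top$, and let $U=X(X^\top X)^{-1/2}$. Multiplying $X$ on the left by an orthogonal matrix changes neither its law nor $A=X^\top X/m$. Conditional on $A$, the matrix $U$ is therefore uniform among matrices with orthonormal columns, also when expressed in the eigenbasis of $A$. We condition on $A$. With $\Delta_\alpha=m\diag(\alpha)$, we have $M_\alpha=U^\top\Delta_\alpha U$.

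Let $K=\lfloor c\min\{m,N^\star(A,\beta)\}/\ln^2m\rfloor$. We rule out selections of size at most $K$ and bias at most $\beta$. If $K<d$, then $A_\alpha$ is singular and the bias is at least $1$. So assume $K\ge d$. For small $c$, this implies $m\ge10d$. Below, $C_1$ and $c_1$ are absolute constants, and $c$ is chosen last.

\paragraph{A sensitive block.}
Replacing $A$ by $A^{-1}$, with $M_\alpha$ fixed, preserves the bias. So we may assume $N(A,\beta)\ge N^\star(A,\beta)/2$. Choose $p_0\in[d]$ to maximize $p_0\,r_{d+1-p_0}$, and put $q_0=r_{d+1-p_0}$. Then $N(A,\beta)\le p_0q_0\sum_{j\le d}1/j\le p_0q_0\ln m$. Hence $p_0q_0\ge K\ln m/(2c)\ge4d$, and so $p_0,q_0\ge4$.

Let $\mathcal I$ be the last $p=\lfloor p_0/2\rfloor$ indices, and let $\mathcal J$ be the first $q=\lfloor q_0/2\rfloor$. These sets are disjoint, and
\begin{align}\label{eq:area}
pq\ge\frac{K\ln m}{18c}.
\end{align}
Let $U_{\mathcal I}$ and $U_{\mathcal J}$ be the corresponding columns of $U$. We have $\lambda_a/\lambda_b\ge\beta^2q_0$ for all $a\in\mathcal I$ and $b\in\mathcal J$. If the bias is at most $\beta$, the $\mathcal I\times\mathcal J$ block of $M_\alpha$ thus has operator norm at most $q_0^{-1/2}$. Also $\norm{M_\alpha-I}\le\beta$, by similarity. Therefore
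\begin{align}\label{eq:needed}
\norm{U_{\mathcal I}^\top\Delta_\alpha U_{\mathcal J}}_F\le1,\qquad\norm{U^\top\Delta_\alpha U-I}\le1/\sqrt2 .
\end{align}

\paragraph{Two likely events.}
The first event is that every $K$ rows of $U$ form a matrix of squared norm at most $\theta=C_1K\ln m/m$. For fixed unit vectors $y$ and $z$, we have $\Pr(|y^\top Uz|>t)\le2e^{-mt^2/2}$. Take a union bound over at most $m^K$ sets of rows and over $\frac14$-nets of sizes $9^K$ and $9^d$. For large $C_1$, the event has probability at least $1-e^{-K}$. For small $c$, we have $\theta\le1/128$.

For the second event, let $\mathcal G$ be the set of vectors in $[0,1]^m$ with at most $K$ nonzero entries, all multiples of $m^{-3}$. Then $|\mathcal G|\le m^{5K}$. For $\alpha'\in\mathcal G$, put $Z_{\alpha'}=(I-U_{\mathcal J}U_{\mathcal J}^\top)\Delta_{\alpha'}U_{\mathcal J}$. As a function of $U_{\mathcal J}$, choose $O_{\alpha'}\in\R^{m\times q}$ with orthonormal columns, orthogonal to $U_{\mathcal J}$, whose range contains that of $Z_{\alpha'}$. The event is that
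\begin{align*}
\norm{U_{\mathcal I}^\top O_{\alpha'}}_F^2\ge\frac{pq}{4m}\qquad\text{for all }\alpha'\in\mathcal G .
\end{align*}
Given $U_{\mathcal J}$, the matrix $U_{\mathcal I}^\top O_{\alpha'}$ is distributed as a $p\times q$ corner of a uniform element of $SO(n)$, where $n=m-q$. Its Frobenius norm is a $1$-Lipschitz function of that element, with mean square $pq/n$. Concentration on $SO(n)$ \cite[Chapter~5]{meckes} says that a nonnegative function that is $1$-Lipschitz in the Frobenius metric deviates from its root mean square by more than $t$ with probability at most $2e^{-c_1nt^2}$. So the event fails with probability at most $2m^{5K}e^{-c_1pq/4}$. By \eqref{eq:area}, this is at most $e^{-K}$ for small $c$.

\paragraph{Contradiction.}
Suppose that both events hold and that a selection of size at most $K$ satisfies \eqref{eq:needed}. Round its entries down to get $\alpha'\in\mathcal G$. This changes $\Delta_\alpha$ by at most $m^{-2}$ in operator norm, so
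\begin{align*}
\norm{U_{\mathcal I}^\top\Delta_{\alpha'}U_{\mathcal J}}_F\le2,\qquad\tfrac14I\preceq U^\top\Delta_{\alpha'}U\preceq2I .
\end{align*}
For a unit vector $z\in\R^q$, let $y=U_{\mathcal J}z$. The vector $\Delta_{\alpha'}y$ has at most $K$ nonzero entries. The first event gives $\frac14\le\ip y{\Delta_{\alpha'}y}\le\sqrt\theta\,\norm{\Delta_{\alpha'}y}$, and hence
\begin{align*}
\norm{Z_{\alpha'}z}^2=\norm{\Delta_{\alpha'}y}^2-\norm{U_{\mathcal J}^\top\Delta_{\alpha'}y}^2\ge\frac1{16\theta}-4\ge\frac1{32\theta}.
\end{align*}
So every singular value of the square matrix $O_{\alpha'}^\top Z_{\alpha'}$ is at least $(32\theta)^{-1/2}$. Since $U_{\mathcal I}^\top\Delta_{\alpha'}U_{\mathcal J}=(U_{\mathcal I}^\top O_{\alpha'})(O_{\alpha'}^\top Z_{\alpha'})$, the second event gives
\begin{align*}
4\ge\frac{pq}{4m}\cdot\frac1{32\theta}=\frac{pq}{128\,C_1K\ln m}.
\end{align*}
This contradicts \eqref{eq:area} for small $c$. The two events hold together with probability at least $1-2e^{-K}\ge1-2e^{-d}$. \qed

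\end{document}
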